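# IMPROVING ON VICINAL ESTIMATION USING CONSERVATION OF MASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional generative models with continuous labels are often trained on a **Vicinal Estimate (VE)**, which pools the outputs of nearby labels. One justification is that the conditional distribution is Lipschitz in the label for the Wasserstein-2 distance. We ask whether pooling extracts everything this assumption offers, and show that it does not. We consider $d$-dimensional labels and conditional distributions within distance $\eta$ of a distribution on $m$ points. The modes may split, merge and move arbitrarily fast, and the output dimension is arbitrary. From $N$ samples, the best VE has worst-case error of order $N^{-1/(d+4)}$. We prove that the minimax error has order $(\eta^d/N)^{1/(2d+4)}$ for $N^{-1/(d+2)}\le\eta\le N^{-1/(d+4)}$. For smaller $\eta$ the improvement stops at $N^{-(d+1)/(d+2)^2}$: no better exponent holds for all $m$, even when $\eta=0$. For a scalar label and at least three modes, the optimal exponent is thus $2/9$, against $1/5$ for VE. Our estimator uses the fact that mass must travel to pass between modes, and can be counted on the way.

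## 1 Introduction

In **Conditional Density Estimation (CDE)** with a continuous label, almost no label is ever observed. Anonymous (n.d.) calls this the *Lack of Conditional Samples*, and addresses it by training a conditional GAN on a VE, a mixture of conditional distributions over nearby labels. The mixture is close to the truth when the conditional distributions $p_x$ are **label Lipschitz**:

$$W_2(p_x,p_{x'})\le L\|x-x'\|. \tag{1}$$

There, (1) serves only to bound the bias of pooling. Known results suggest that nothing more can be done with it:

- With $W_1$ in place of $W_2$, local averaging is minimax optimal for scalar outputs, and the lower bound already holds for two-valued outputs (Dombry et al., 2023).
- Park et al. (2026) prove that localization is optimal for $W_1$ in every output dimension, and for $W_2$ when the densities are bounded above and below.

However, (1) is also a conservation law. The family $(1-\pi(x))\delta_0+\pi(x)\delta_1$ is $W_1$-Lipschitz for every Lipschitz $\pi$, but it satisfies (1) on a cube only if $\pi$ is constant. In that example every sample is informative about every label. This raises our question: *is vicinal estimation the best use of label Lipschitz continuity, and if not, what is the true cost of the Lack of Conditional Samples?*

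We answer it for distributions concentrated near finitely many modes, where the output dimension plays no role. A heuristic explains the answer. Under (1) with $L=1$, a mass $w$ needs label distance $\sqrt w$ to cross a unit gap. In a label cube of that side it is sampled about $Nw^{1+d/2}$ times, so it is visible if $\sqrt w\gg\tau:=N^{-1/(d+2)}$. Lighter masses carry a flux of at most $\tau$. After the visible traffic is subtracted, the mass of a mode is therefore $\tau$-Lipschitz, and can be estimated with error $(\tau^d/N)^{1/(d+2)}$. The $W_2$ error is the square root of this:

$$N^{-\alpha_d},\qquad \alpha_d=\frac{d+1}{(d+2)^2}>\frac1{d+4}. \tag{2}$$

To prove the upper bound, we must count traffic without being able to identify the modes. To prove the lower bound, we must hide the direction of traffic that is sampled many times in total.

Section 2 discusses earlier work and section 3 defines the problem. Section 4 constructs the estimator, section 5 states the bounds, and section 6 lists what remains open. All proofs are in the appendix.

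## 2 Related Works

**Vicinal estimation:** Ding et al. (2023) introduced vicinal losses for conditional GANs with continuous labels. Anonymous (n.d.) defines the VE for general auxiliary distributions, and states an $\mathcal O(N^{-1/(6+2d)})$ bound under (1) for densities in a Barron-type RKHS. We use that paper's assumption (1) and its loss. Our condition on the outputs is different, so the two rates are not directly comparable.

**Conditional distributions under Wasserstein loss:** Besides the two works above, Bénézet et al. (2024) analyze box and nearest-neighbor estimators in $W_1$, and Tang & Yang (2025) treat smooth distributions on manifolds under Hölder integral probability metrics. Without a density lower bound, estimation in $W_2$ behaves differently from estimation in $W_1$ even when there are no labels (Niles-Weed & Berthet, 2022). That Lipschitz curves in $W_2$ solve a continuity equation is classical (Ambrosio et al., 2008). We know of no earlier result showing that (1) itself allows a faster rate than local averaging.

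**Techniques:** Choosing cluster centers from a sample goes back at least to Inaba et al. (1994). Trees are a standard way to compare atomic measures (Evans & Matsen, 2012; Heinrich & Kahn, 2018). Our lower bounds use fuzzy hypotheses (Tsybakov, 2009) and moment matching (Lepski et al., 1999; Wu & Yang, 2019). The new ingredients are the gates of section 4 and the constructions that hide a flux.

## 3 Problem Setup

Labels are uniform on $\mathcal X=[0,1]^d$. Outputs lie in a compact convex set $\mathcal Y\subset\mathbb R^{d_y}$ of diameter $1$, such as $[0,1]^{d_y}/\sqrt{d_y}$. We observe $N$ independent pairs $(x_i,y_i)$ with $y_i\sim p_{x_i}$.

Let $\mathcal P(m,\eta)$ consist of the families $(p_x)$ that satisfy (1) with $L=1$ and the following **mode condition**: for every $x$, some distribution $v_x$ on at most $m$ points of $\mathcal Y$ has $W_2(p_x,v_x)\le\eta$. The $p_x$ may have densities. We assume nothing about the separation, masses or trajectories of the modes. The minimax **generalization error** is

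$$\mathcal R_N(m,\eta)=\inf_{\hat p}\sup_{p\in\mathcal P(m,\eta)}\mathbb E\int_{\mathcal X}W_2(\hat p_x,p_x)\,dx. \tag{3}$$

By an **empirical VE** we mean any estimator $\hat p_x=\sum_iw_i(x)\delta_{y_i}$ whose weights are nonnegative, sum to one, and depend on the data only through the labels. This covers every auxiliary distribution of Anonymous (n.d.), as well as kernel and nearest-neighbor rules.

Throughout, $0\le\eta\le N^{-1/(d+4)}$, and we put

$$\tau=\max\{\eta,N^{-1/(d+2)}\},\qquad r_N(\eta)=(\tau^d/N)^{1/(2d+4)}. \tag{4}$$

As $\eta$ increases, $r_N(\eta)$ goes from $N^{-\alpha_d}$ to $N^{-1/(d+4)}$. We write $Pf=\int f\,dP$. The positive constants $C$ and $c_0$ depend only on $d$ unless stated otherwise, and may change from line to line.

## 4 Gates

We count mass with a **gate**, a test function on $\mathbb R$ that rises from $0$ to $1$ where there is no mass. A displacement of size $\tau$ in $W_2$ then changes its mean by only $\mathcal O(\tau^2)$. The gate has to move when the modes do, so it must also depend stably on the distribution.

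For an interval $I=(a,a+5\ell)$, define two children and a core:

$$I_0=(a+\ell,a+2\ell),\qquad I_1=(a+3\ell,a+4\ell),\qquad I^*=[a+\ell,a+4\ell].$$

Starting from $(0,1)$ at depth $0$, form the binary tree whose leaves have depth $m$. For each node $I$, each $i\in\{0,1\}$ and each distribution $P$ on $\mathbb R$, put

$$\psi_{I,i}(t)=\big(1-\operatorname{dist}(t,I_{1-i})/\ell\big)_+,\qquad b_{I,i}(P)=\|\psi_{I,i}\|_{L^2(P)}.$$

Let $s_I=b_{I,0}+b_{I,1}$ and $\lambda_{I,i}=b_{I,i}/s_I$, with $\lambda_{I,i}=1/2$ if $s_I=0$. Thus a child is favored when mass is seen near its sibling.

For a leaf $I$, let $f_I^P=f_I$ be the continuous ramp that is $0$ to the left of $I^*$, affine on $I^*$, and $1$ to its right. For the other nodes, put

$$f_I^P=\lambda_{I,0}(P)f^P_{I_0}+\lambda_{I,1}(P)f^P_{I_1}. \tag{5}$$

The gate of $P$ is $f^P=f^P_{(0,1)}$. It takes values in $[0,1]$, vanishes on $(-\infty,1/5]$, and equals $1$ on $[4/5,\infty)$.

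Let $\Gamma=5^{m+1}$ and $\Delta(P,Q)=\max_{I,i}|b_{I,i}(P)-b_{I,i}(Q)|$.

**Lemma 1.** *Let $P,Q,V$ be compactly supported distributions on $\mathbb R$, where $V$ is supported on at most $m$ points. Let $\hat P$ be the empirical distribution of $n$ independent samples from $P$. Then*

$$\Delta(P,Q)\le\Gamma W_2(P,Q),\qquad \mathbb E\,\Delta(\hat P,P)\le\Gamma/\sqrt n, \tag{6}$$

$$\|f^P-f^Q\|_{L^2(Q)}\le m\,\Delta(P,Q), \tag{7}$$

$$|(Q-V)f^P|\le\Gamma W_2(Q,V)\,\big(2m\,\Delta(P,V)+\Gamma W_2(Q,V)\big). \tag{8}$$

### 4.1 CDE using Gates

The estimator uses a small vicinity of side about $\tau$ and a large one of side about $h$, where

$$h=(N\tau^2)^{-1/(d+2)}\in[\tau,1],\qquad \epsilon:=h\tau=(Nh^d)^{-1/2}=r_N(\eta)^2. \tag{9}$$

Divide $\mathcal X$ into $\lfloor1/\tau\rfloor^d$ equal cubes, called cells. The VE $\tilde p_c$ of a cell $c$ is the average of $p_x$ over $c$. Let $l=\lfloor h/\tau\rfloor$, and fix for each $c$ a cube $B(c)\subset\mathcal X$ of $l^d$ cells that contains $c$.

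Let $n=\lfloor N\tau^d/8\rfloor$. Split the first $4n$ outputs of each cell into four batches of size $n$. If $n<2$ or some cell has too few samples, return a fixed distribution on $\mathcal Y$. Ties below are broken in a fixed measurable way.

**Algorithm 1** Counting mass in the large vicinity

> **Input:** a cell $c$ and a function $g:\mathcal Y\to\mathbb R$.
>
> 1. For each cell $a\in B(c)$, let $\hat P_a$ and $\check P_a$ be the empirical distributions of $g(y)$ over its batches 3 and 4. Let $f_a$ be the gate of $\hat P_a$.
> 2. For each $a\in B(c)$, fix a shortest path $c=a_0,\dots,a_j=a$ of face-adjacent cells, and put
> $$T_a=\check P_af_a-\sum_{i=1}^j\check P_{a_i}(f_{a_i}-f_{a_{i-1}}).$$
>
> **Output:** $T(c,g)=l^{-d}\sum_{a\in B(c)}T_a$.

The first term of $T_a$ is the mass beyond the gate in a distant cell. The sum removes the mass that changed sides as the gate moved along the path.

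**Algorithm 2** Estimating the conditional distribution

> **Input:** a label $x$, lying in a cell $c$.
>
> 1. Among sets of at most $m$ points from batch 1 of $c$, choose $A$ to minimize the mean of $\operatorname{dist}(y,A)^2$ over batch 2 of $c$.
> 2. Build a minimum spanning tree of $A$. Removing an edge $e$, of length $r_e$, splits $A$ into $A_e$ and $A\setminus A_e$.
> 3. For each edge, compute $T_e=T(c,g_e)$, where $g_e(y)=\operatorname{dist}(y,A\setminus A_e)/r_e$.
>
> **Output:** a distribution $\hat p_x$ on $A$ that minimizes $\sum_er_e^2\,|\hat p_x(A_e)-T_e|$.

## 5 Analysis on Generalization Error

We first determine what pooling achieves. The lower bound uses a single distribution, so it holds even if the weights are tuned with knowledge of the truth.

**Theorem 1** (Error of VE). *Let $y=(x,\xi)/\sqrt{d+1}$, where $\xi$ is a fair bit independent of $x$. This family belongs to $\mathcal P(2,0)$, and every empirical VE satisfies*

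$$\mathbb E\,W_2(\hat p_x,p_x)\ge c_0N^{-1/(d+4)}\quad\text{for all }x.$$

*Conversely, for every $\mathcal Y$, some empirical VE has error at most $Cm^{1/4}N^{-1/(d+4)}$ on $\mathcal P(m,\eta)$.*

We next analyze the algorithms for $p\in\mathcal P(m,\eta)$. The two lemmas below are conditional on the cell memberships of the labels, on the event that all batches exist. The first says that Algorithm 1 has the noise of the large vicinity, while its bias is of order $h\tau$ rather than $h$.

**Lemma 2.** *Let $0<r\le1$, and let $g$ be a fixed $(1/r)$-Lipschitz function. Then*

$$\mathbb E\,\big|T(c,g)-\tilde p_c(f_c\circ g)\big|\le Cm\,25^m\,\epsilon/r^2.$$

**Lemma 3.** *Put $D(A)=\int\operatorname{dist}(y,A)^2\,d\tilde p_c(y)$. The set $A$ of Algorithm 2 satisfies $\mathbb E D(A)\le Cm\epsilon$.*

Together they give a bound that does not involve $d_y$.

**Theorem 2** (Upper Bound). *For all $m\ge1$, $p\in\mathcal P(m,\eta)$ and $x\in\mathcal X$, Algorithm 2 satisfies*

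$$\mathbb E\,W_2(\hat p_x,p_x)\le Cm^{3/2}5^m\,r_N(\eta).$$

One might expect further gains when $\eta=0$, since every sample then lies exactly on a mode. Parts (b) and (c) of the next theorem limit such gains.

**Theorem 3** (Lower Bounds). *The following hold for every $\mathcal Y$ and all sufficiently large $N$.*

*(a) If $m\ge2$ and $\eta\ge N^{-1/(d+2)}$, then $\mathcal R_N(m,\eta)\ge c_0\,r_N(\eta)$.*

*(b) If $d=1$ and $m\ge3$, then $\mathcal R_N(m,0)\ge c_0N^{-2/9}(\log N)^{-5/18}$.*

*(c) If $m\ge d^2+18$, then $\mathcal R_N(m,0)\ge c_{d,m}N^{-\alpha_d-1/(2m)}$, where $c_{d,m}>0$.*

Since $\mathcal R_N(m,\eta)$ is nondecreasing in $\eta$, we obtain the answer to our question.

**Corollary 1** (Minimax Error). *For fixed $m\ge2$ and $N^{-1/(d+2)}\le\eta\le N^{-1/(d+4)}$,*

$$\mathcal R_N(m,\eta)\asymp(\eta^d/N)^{1/(2d+4)},$$

*with constants depending only on $d$ and $m$. For $0\le\eta\le N^{-1/(d+2)}$, the largest $\alpha$ such that $\mathcal R_N(m,\eta)=\mathcal O(N^{-\alpha})$ for every fixed $m$ is $\alpha_d$. In that range, if $d=1$, then $\mathcal R_N(m,\eta)=N^{-2/9+o(1)}$ for each $m\ge3$.*

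Table 1: Exponents for $\eta\le N^{-1/(d+2)}$

| $d$ | 1 | 2 | 3 | general |
|---|---|---|---|---|
| Best empirical VE | 1/5 | 1/6 | 1/7 | $1/(d+4)$ |
| Algorithm 2 | 2/9 | 3/16 | 4/25 | $(d+1)/(d+2)^2$ |

Three remarks clarify the scope of these results:

- For the output space of Theorem 1, VE is rate-optimal only at the top of our range, where $\eta\asymp N^{-1/(d+4)}$. Theorem 1 concerns the VE itself. It does not cover every generator that might be fitted to it.
- Theorem 2 is pointwise in $x$, so it can be integrated against any test distribution of labels. Its proof also works for a label density bounded below, with $n$ reduced by a constant factor. For general $L$ and $\mathcal Y$, rescaling multiplies the bound by $\max\{L,\operatorname{diam}\mathcal Y\}$, with $\eta$ measured in the same unit.
- The constant in Theorem 2 is exponential in $m$. The exponent of $N$ is unaffected as long as $m=o(\log N)$.

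## 6 Conclusions and Future Works

Label Lipschitz continuity in $W_2$ carries information far beyond the vicinity of a label. For distributions with concentrated modes, counting the traffic between modes gives a polynomially smaller error than any VE. The limit of this improvement is set by traffic too light for its direction to be seen.

When $\eta$ is much smaller than $N^{-1/(d+2)}$, our bounds do not match up to constants. For $d=1$ and $m\ge3$ the gap is logarithmic. For $d\ge2$ we have determined the best exponent valid for all $m$, but not the exponent for each fixed $m$. The estimator also requires $m$ and $\eta$ as inputs, and we have not studied whether adversarial training can attain its rate.

## References

Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Improved generalization of cGAN using vicinal estimation. Manuscript, n.d.

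Cyril Bénézet, Ziteng Cheng, and Sebastian Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.

Xin Ding, Yongwei Wang, Zuheng Xu, William J. Welch, and Z. Jane Wang. Continuous conditional generative adversarial networks: Novel empirical losses and label input mechanisms. *IEEE TPAMI*, 45(7):8143–8158, 2023.

Clément Dombry, Thibault Modeste, and Romain Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.

Steven N. Evans and Frederick A. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *Journal of the Royal Statistical Society B*, 74, 2012.

Philippe Heinrich and Jonas Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46, 2018.

Mary Inaba, Naoki Katoh, and Hiroshi Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *Symposium on Computational Geometry*, 1994.

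Oleg Lepski, Arkadi Nemirovski, and Vladimir Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Jonathan Niles-Weed and Quentin Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50, 2022.

Sungwon Park, Kyoung-Sook Moon, and Hongjoong Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.

Rong Tang and Yun Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

## A Proof of the Theorems

Mixing couplings shows that $W_2^2$ is convex under mixtures. As in Lemma 1 of Anonymous (n.d.), this gives

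$$W_2(\tilde p_c,p_x)\le\sup_{x'\in c}\|x'-x\|. \tag{10}$$

We may assume that $N$ exceeds a constant depending on $d$ in the upper bounds, since the loss is at most $1$. From $N\tau^d\ge N^{2/(d+2)}$, $\epsilon\ge N^{-2\alpha_d}$ and $\alpha_d<1/(d+2)$, we obtain

$$n^{-1/2}\le C\tau,\qquad \tau^2\le\epsilon,\qquad \frac{\log n}n\le C\epsilon,\qquad (nl^d)^{-1/2}\le C\epsilon. \tag{11}$$

### A.1 Proof of Lemma 1

Each $\psi_{I,i}$ is $\Gamma$-Lipschitz. The triangle inequality in $L^2$ of an optimal coupling therefore gives the first part of (6).

Write $b=b_{I,i}(P)$ and $\hat b=b_{I,i}(\hat P)$. If $b=0$, then $\hat b=0$ almost surely. Otherwise,

$$\mathbb E(\hat b-b)^2\le\frac{\mathbb E(\hat b^2-b^2)^2}{b^2}\le\frac{P\psi_{I,i}^4}{nb^2}\le\frac1n.$$

There are at most $2^{m+2}\le\Gamma^2$ pairs $(I,i)$, which proves the second part.

The function $\psi_I:=\psi_{I,0}+\psi_{I,1}$ equals $(1-\operatorname{dist}(\cdot,I^*)/\ell)_+$. Hence

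$$Q(I^*)^{1/2}\le\|\psi_I\|_{L^2(Q)}\le s_I(Q)\le2Q(I)^{1/2}. \tag{12}$$

Next, $\lambda_{I,0}(P)s_I(Q)-b_{I,0}(Q)=\lambda_{I,0}(P)b_{I,1}(Q)-\lambda_{I,1}(P)b_{I,0}(Q)$, and this vanishes when $Q=P$. The same holds with the children exchanged, so

$$|\lambda_{I,i}(P)s_I(Q)-b_{I,i}(Q)|\le\Delta(P,Q). \tag{13}$$

*Proof of (7).* By (5),

$$f_I^P-f_I^Q=\sum_i\lambda_{I,i}(P)\big(f^P_{I_i}-f^Q_{I_i}\big)+\big(\lambda_{I,0}(P)-\lambda_{I,0}(Q)\big)\big(f^Q_{I_0}-f^Q_{I_1}\big).$$

The last factor is bounded by $1$ and vanishes outside $I^*$. By (12) and (13), the last term has $L^2(Q)$ norm at most $\Delta(P,Q)$. Induction from the leaves proves (7).

*Proof of (8).* For a leaf $I$ and all $t,t'$,

$$|f_I(t)-f_I(t')|\le\Gamma|t-t'|\,\big(\psi_I(t)+\Gamma|t-t'|\big).$$

Indeed, the left side vanishes unless the segment from $t$ to $t'$ meets $I^*$, and then the bracket is at least $1$. Put $W=W_2(Q,V)$. Integrating against an optimal coupling with $t\sim V$ and using Cauchy–Schwarz gives

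$$|(Q-V)f_I|\le\Gamma W\big(s_I(V)+\Gamma W\big).$$

Now $f^P=\sum_I\Lambda_If_I$ is a convex combination over the leaves, where $\Lambda_I$ is the product of the weights $\lambda(P)$ along the path to $I$. It remains to show that $\sum_I\Lambda_Is_I(V)\le2m\Delta(P,V)$.

Only leaves containing an atom of $V$ contribute, and there are at most $m$ of them. Fix such a leaf $I$. For each of its $m$ proper ancestors $H$, let $H_i$ be the child containing $I$. The sets $\{\psi_{H,i}>0\}\subset H\setminus H_i$ are disjoint from each other and from $I$. At most $m-1$ atoms lie outside $I$, so $b_{H,i}(V)=0$ for some ancestor $H$. Since $I\subset H^*$, (12) and (13) give

$$\Lambda_Is_I(V)\le2\lambda_{H,i}(P)s_H(V)\le2\Delta(P,V).\qquad∎$$

### A.2 Proof of Theorem 1

Projecting onto the first $d$ coordinates and onto the last one gives

$$\sqrt{d+1}\,W_2(\hat p_x,p_x)\ge\max\Big\{\Big(\sum_iw_i\|x_i-x\|^2\Big)^{1/2},\ |S|^{1/2}\Big\},\qquad S=\sum_iw_i(\xi_i-\tfrac12).$$

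Given the labels, $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality then yields $\mathbb E|S|^{1/2}\ge c_0(\sum_iw_i^2)^{1/4}$.

Let $t=N^{-1/(d+4)}$, so that $Nt^d=t^{-4}$. With probability at least $1/2$, at most $2N(2t)^d$ labels lie within distance $t$ of $x$. Consider this event. If these labels carry less than half of the weight, the first term of the maximum is at least $t/\sqrt2$. Otherwise, Cauchy–Schwarz gives $\sum_iw_i^2\ge c_0t^4$. This proves the lower bound.

For the converse, use uniform weights on cells of side between $t$ and $2t$. The cell of $x$ has $k\ge t^{-4}/2$ samples, except with probability $e^{-t^{-4}/8}$. By (10) and $\eta\le t$, they can be coupled to $k$ independent samples of $v_x$ with mean squared displacement at most $Ct^2$. The empirical distribution $\hat v$ of the latter satisfies $\mathbb EW_2^2(\hat v,v_x)\le\mathbb E\,\mathrm{TV}(\hat v,v_x)\le\sqrt{m/k}$. The triangle inequality finishes the proof. ∎

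### A.3 Proof of Lemma 2

Given the cell memberships, all outputs are independent, and those in cell $a$ have distribution $\tilde p_a$. Let $P_a$ be the image of $\tilde p_a$ under $g$. Let $V_a$ be the image of $v_x$ under $g$, where $x$ is the center of $a$. Put $\delta=\Gamma\tau/r$. If $a$ and $b$ are equal or adjacent, then (6), (10) and (11) give

$$\Gamma W_2(P_b,V_a)\le C\delta,\qquad \mathbb E\Delta(\hat P_a,V_a)\le C\delta,\qquad\mathbb E\Delta(\hat P_a,P_b)\le C\delta. \tag{14}$$

Summation by parts along the path from $c$ to $a$ gives

$$T_a-P_cf_c=(\check P_a-P_a)f_a+\sum_{i=1}^j(P_{a_i}-P_{a_{i-1}})f_{a_{i-1}}-\sum_{i=1}^j(\check P_{a_i}-P_{a_i})(f_{a_i}-f_{a_{i-1}}). \tag{15}$$

In the first sum, compare both $P_{a_i}$ and $P_{a_{i-1}}$ with $V_{a_{i-1}}$. By (8) and (14), each term has expected absolute value at most $Cm\delta^2$.

In the second sum, the gates are independent of batch 4. Compare both gates with $f^{P_{a_i}}$ using (7). Each term then has expected absolute value at most

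$$n^{-1/2}\,\mathbb E\|f_{a_i}-f_{a_{i-1}}\|_{L^2(P_{a_i})}\le Cm\delta n^{-1/2}\le Cm\delta^2.$$

Since $j\le dl$, the two sums contribute at most $Cml\delta^2\le Cm\Gamma^2\epsilon/r^2$.

Given batch 3, the first terms of (15) are centered and independent over $a$, each with variance at most $1/n$. Their average therefore has expected absolute value at most $(nl^d)^{-1/2}\le C\epsilon$. Finally, $P_cf_c=\tilde p_c(f_c\circ g)$. ∎

### A.4 Proof of Lemma 3

Fix $x\in c$. Let $u_j$ be the atoms of $v_x$, with Voronoi cells $U_j$. Put $\pi_j=\tilde p_c(U_j)$ and $D_j=\int_{U_j}\|y-u_j\|^2d\tilde p_c$. By (10), $\sum_jD_j\le C\tau^2$.

Let $A_0$ consist of the first point of batch 1 in each $U_j$ that the batch visits. Such a point has distribution $\tilde p_c(\cdot\,|U_j)$. Hence

$$\mathbb ED(A_0)\le\sum_j\big(4D_j+\pi_j(1-\pi_j)^n\big)\le C\tau^2+m/n.$$

Condition on batch 1, and let $\hat D$ be the empirical version of $D$ on batch 2. Since $e^{-z}\le1-z/2$ on $[0,1]$, each candidate $A'$ satisfies $\mathbb E\exp\big(n(D(A')/2-\hat D(A'))\big)\le1$. There are at most $n^m$ candidates, so Jensen's inequality gives

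$$\mathbb E\max_{A'}\big(D(A')/2-\hat D(A')\big)\le\frac{m\log n}n.$$

As $\hat D(A)\le\hat D(A_0)$, we get $\mathbb ED(A)\le2\mathbb ED(A_0)+2m(\log n)/n$. Now apply (11). ∎

### A.5 Proof of Theorem 2

By Chernoff's bound, some cell has too few samples with probability at most $Ne^{-N\tau^d/8}\le C\sqrt\epsilon$. We work on the complementary event.

Let $\nu$ be the image of $\tilde p_c$ under nearest-point projection onto $A$, so that $W_2^2(\nu,\tilde p_c)\le D(A)$. Because the tree is minimal, the distance between $A_e$ and $A\setminus A_e$ is $r_e$. Thus, when $\operatorname{dist}(y,A)<r_e/5$, any gate evaluated at $g_e(y)$ equals $1$ if the nearest center is in $A_e$, and $0$ otherwise. Markov's inequality gives

$$|\tilde p_c(f_c\circ g_e)-\nu(A_e)|\le25D(A)/r_e^2.$$

The functions $g_e$ depend only on batches 1 and 2, so Lemma 2 applies conditionally on those batches. With Lemma 3, this yields

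$$\mathbb E\sum_er_e^2\,|T_e-\nu(A_e)|\le Cm^225^m\epsilon. \tag{16}$$

Give each edge $e$ the new length $r_e^2$, and let $\rho$ be the resulting tree metric. By Cauchy–Schwarz, $\|a-a'\|^2\le m\rho(a,a')$ on $A$. The optimal transport cost for a tree metric is the sum, over edges, of the length times the absolute mass imbalance across the edge (Evans & Matsen, 2012). Therefore

$$W_2^2(\hat p_x,\nu)\le m\sum_er_e^2\,|\hat p_x(A_e)-\nu(A_e)|\le2m\sum_er_e^2\,|T_e-\nu(A_e)|,$$

where the last step uses that $\hat p_x$ is a minimizer. By (16), $\mathbb EW_2(\hat p_x,\nu)\le Cm^{3/2}5^m\sqrt\epsilon$. Moreover, $\mathbb EW_2(\nu,\tilde p_c)\le C\sqrt{m\epsilon}$ and $W_2(\tilde p_c,p_x)\le C\tau\le C\sqrt\epsilon$. Adding the three bounds proves the theorem. ∎

### A.6 Proof of Theorem 3

The set $\mathcal Y$ contains a unit segment, and projection onto it does not increase $W_2$. We may therefore take $\mathcal Y=[0,1]$. In this subsection $h$, $\epsilon$ and $\ell$ are new parameters.

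Let $B=[0,h]^d$ with $h\le1$, and let $B'=[h/4,3h/4]^d$. A **patch** is a family $(\mu_x)_{x\in B}$ that satisfies (1) with $L=1$ and the mode condition. Its **transit data** are a Poisson process on $B\times(0,1)$ with intensity $2N\,dx\,\mu_x(dy)$. Outputs equal to $0$ or $1$ are excluded from them.

**Lemma 4.** *Let $Nh^d\epsilon^2\le2^{-8}$, and let $\Pi_0,\Pi_1$ be priors on patches such that:*

1. *All patches equal one fixed distribution on $\partial B$. The masses $\mu_x\{0\}$ and $\mu_x\{1\}$ are always within $\epsilon$ of $1/2$.*
2. *For all patches $\mu^0$ of $\Pi_0$ and $\mu^1$ of $\Pi_1$, we have $\mu^0_x\{0\}+\mu^1_x\{1\}\ge1+\epsilon/8$ on $B'$.*
3. *The laws of the transit data under the two priors are within $1/4$ in total variation.*

*Then $\mathcal R_N(m,\eta)\ge c_0\sqrt\epsilon-e^{-N/4}$.*

*Proof.* Replace the sample size by a Poisson variable of mean $2N$. It is below $N$ with probability at most $e^{-N/4}$, which accounts for the last term.

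Place $\lfloor1/h\rfloor^d$ translates of $B$ in $\mathcal X$. On each, draw a patch independently from $(\Pi_0+\Pi_1)/2$, and use the boundary distribution elsewhere. The resulting family lies in $\mathcal P(m,\eta)$. Data outside a block are independent of its patch and its data.

Given a patch, the data with outputs $0$ or $1$ are independent of the transit data. Compare them with two independent Poisson processes of constant intensity $N$ on $B$. The Kullback–Leibler divergence between Poisson processes with intensities $f$ and $g$ is at most $\int(f-g)^2/g$, which here is at most $8Nh^d\epsilon^2\le1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$. The laws of all the data in a block under $\Pi_0$ and $\Pi_1$ are thus within $1/4+2/8=1/2$.

By condition 2, for $x\in B'$ every coupling of $\mu_x^0$ and $\mu_x^1$ moves mass at least $\epsilon/8$ from $0$ to $1$. So $W_2(\mu_x^0,\mu_x^1)\ge\sqrt{\epsilon/8}$. By the triangle inequality, the Bayes risk at $x$ is at least $\frac14\sqrt{\epsilon/8}$. The translates of $B'$ have total volume at least $4^{-d}$. ∎

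#### Part (a): a diffuse stream

Put $\eta'=\eta/16$, $h=(2^8N\eta'^2)^{-1/(d+2)}$ and $\epsilon=\eta'h$. Then $Nh^d\epsilon^2=2^{-8}$, and the bounds on $\eta$ give $h\ge8\eta'$ and $h\to0$. Consider

$$\mu^{(t)}=(\tfrac12-\eta'^2-t)\,\delta_0+\eta'^2\,\mathrm{Unif}(0,1)+(\tfrac12+t)\,\delta_1.$$

This distribution is within $\eta'$ of one on $\{0,1\}$. Its quantile function is a ramp of width $\eta'^2$ and slope $\eta'^{-2}$, shifted by $t$. Hence $W_2(\mu^{(t)},\mu^{(t')})\le|t-t'|/\eta'$.

Let $\Pi_0$ be the single patch with $t=0$, and $\Pi_1$ the single patch with $t=\eta'\operatorname{dist}(x,\partial B)$. Their transit data have the same law. Conditions 1 and 2 follow from $\eta'^2\le\epsilon/8$. Since $\sqrt\epsilon\ge c_0r_N(\eta)$, Lemma 4 proves (a).

#### Part (b): one particle of unknown direction

Let $d=1$ and $K=\lceil\log N\rceil$. Define $\ell$, $M$ and $\Lambda$ by

$$M=\ell^2/9,\qquad \Lambda=4N\ell M=K/(2e^2).$$

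*Matching moments.* Markov's inequality for polynomials states that $\|q'\|_\infty\le2K^2\|q\|_\infty/M$ on $[0,M]$ when $\deg q\le K$. So the uniform distance $\gamma$ from the function $w$ to the span of $w^2,\dots,w^K$ lies in $[M/(2K^2),M]$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,M]$ such that $|\sigma|$ is a probability measure and

$$\int w\,d\sigma=\gamma,\qquad\int w^k\,d\sigma=0\quad(2\le k\le K). \tag{17}$$

Put $J=\lfloor(2^{11}N\ell\gamma^2)^{-1/3}\rfloor$, $h=2J\ell$ and $\epsilon=2J\gamma$. Then $J=N^{2/9+o(1)}$, $h\to0$, $\epsilon\to0$ and $Nh\epsilon^2\le2^{-8}$.

*The patches.* A patch depends on $x$ only through $t=\operatorname{dist}(x,\partial B)\in[0,J\ell]$, and equals $(\delta_0+\delta_1)/2$ at $t=0$. Divide $[0,J\ell]$ into $J$ slots of length $\ell$. Each slot has a mass $w\in[0,M]$, a sign $s\in\{\pm1\}$ and a phase $\theta\in(0,1)$. Parametrize the slot linearly by $z\in[0,3]$. A particle of mass $w$ leaves $0$ and has position

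$$\theta z\ \text{ on }[0,1],\qquad \theta+s(z-1)\bmod1\ \text{ on }[1,2],\qquad \theta(3-z)\ \text{ on }[2,3].$$

When the position wraps around, the particle stays at the endpoint it has reached, and a new particle of mass $w$ leaves the other endpoint.

There are at most three atoms at any label, and the $W_2$ speed is at most $3\sqrt M/\ell=1$. The slot transfers net mass $sw$ from $0$ to $1$. Within the slot, the endpoint masses stay within $2M$ of their initial values.

Independently in each slot, draw $w\sim|\sigma|$ and an independent uniform $\theta$. Take $s=\frac{d\sigma}{d|\sigma|}(w)$ under $\Pi_1$, and the opposite sign under $\Pi_0$. The mean transfer per slot is then $\gamma$ and $-\gamma$, respectively.

*The transit data.* The labels of a slot have measure $2\ell$. Given $w$, the number of its transit points is therefore Poisson with mean $\lambda=4N\ell w\le\Lambda$. Given that there are $k$ points and given $s$, their law $R_k^s$, averaged over $\theta$, does not depend on $w$. Moreover, $R_k^+=R_k^-$ for $k\le1$, because $\theta+s(z-1)\bmod1$ is uniform for either sign.

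The difference between the two laws of one slot's transit data is thus

$$\sum_{k\ge2}\Big(\int\frac{e^{-\lambda}\lambda^k}{k!}\,d\sigma\Big)(R_k^+-R_k^-).$$

Expand $e^{-\lambda}$ and use (17). The total variation distance is at most

$$\sum_{k+j>K}\frac{\Lambda^{k+j}}{k!\,j!}=\sum_{r>K}\frac{(2\Lambda)^r}{r!}\le\sum_{r>K}e^{-r}\le\frac1N.$$

Over all slots it is at most $J/N\to0$.

*The endpoint masses.* By Kolmogorov's maximal inequality, all partial sums of the transfers are within $J\gamma/10$ of their means, except with probability $100M^2/(J\gamma^2)\le400K^4/J\to0$. Condition each prior on this event. Condition 3 still holds for large $N$.

We have $M=o(J\gamma)$. The endpoint masses deviate from $1/2$ by at most $1.1J\gamma+2M\le\epsilon$, so they are positive and condition 1 holds. On $B'$ at least $\lfloor J/2\rfloor$ slots are complete, and

$$2\big(\lfloor J/2\rfloor\gamma-J\gamma/10-2M\big)\ge\epsilon/8,$$

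which is condition 2. Finally,

$$\epsilon\ge c_0\Big(\frac{\gamma}{N\ell}\Big)^{1/3}\ge c_0\Big(\frac{\ell}{NK^2}\Big)^{1/3}\ge c_0N^{-4/9}K^{-5/9}.$$

Lemma 4 proves (b).

#### Part (c): hiding a flux among local excursions

When $d\ge2$, the net transfer around each loop of labels must vanish, so transfers cannot be drawn independently as in (b). Instead, we hide one deterministic flux among random local excursions. Constants in this part may depend on $d$ and $m$.

For a small constant $c_1\in(0,1]$, put

$$\kappa=N^{-1/m},\quad \ell=(\kappa/N)^{\frac1{d+2}},\quad M=c_1\ell^2,\quad J=\big\lfloor(2^8\kappa^3\ell^2)^{-\frac1{d+2}}\big\rfloor,\quad h=J\ell,\quad\epsilon=\kappa MJ.$$

Then $NM\ell^d\le\kappa$ and $Nh^d\epsilon^2\le2^{-8}$. Since $m\ge d^2+18$,

$$h^{d+2}\le N^{\frac3m-\frac d{d+2}}\to0,\quad(\kappa J)^{d+2}\ge c_0N^{\frac2{d+2}-\frac{d-1}m}\to\infty,\quad J^d\kappa^{m-2}\le N^{\frac{17}{3m}-\frac13}\to0. \tag{18}$$

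Also $\epsilon\asymp N^{-2\alpha_d}\kappa^{d(d+3)/(d+2)^2}\ge N^{-2\alpha_d-1/m}$. It therefore suffices to verify the conditions of Lemma 4.

*Shuttles.* A **shuttle** is a pair $(w,v)$ of a mass $w>0$ and a Lipschitz profile $v:B\to[0,\infty)$ that vanishes on $\partial B$. Write $[t]=\min\{t_+,1\}$. A finite collection of shuttles defines

$$\mu_x=\tfrac12(\delta_0+\delta_1)+\sum_iw_i\sum_{j\ge0}\big(\delta_{[v_i(x)-j]}-\delta_0\big). \tag{19}$$

Each shuttle adds at most one atom in $(0,1)$, at the fractional part $\{v_i(x)\}$. Suppose that the mass removed from $0$ is always at most $1/4$. Coupling (19) term by term then gives

$$W_2^2(\mu_x,\mu_{x'})\le\sum_iw_i\,|v_i(x)-v_i(x')|^2. \tag{20}$$

Let $G_v$ be the image of Lebesgue measure on $\{x:v(x)\notin\mathbb Z\}$ under $x\mapsto(x,\{v(x)\})$. The shuttle $(w,v)$ produces transit data with intensity $2NwG_v$.

*Localizing a profile.* Let $u(x)=(\operatorname{dist}(x,\partial B)/\ell-2)_+$. For each grid point $a\in\ell\{2,\dots,J-2\}^d$, put

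$$\chi_a(x)=\prod_k(1-|x_k-a_k|/\ell)_+,\qquad Q_a=a+[-2\ell,2\ell]^d\subset B.$$

Choose a $(1/\ell)$-Lipschitz function $\zeta_a:B\to[0,1]$ that equals $1$ on $\operatorname{supp}\chi_a$ and vanishes outside the interior of $Q_a$. Call a profile **local at $a$** if it is supported in $Q_a$, bounded by $C$, and $(C/\ell)$-Lipschitz.

The sum $\Phi=\sum_a\chi_a$ equals $1$ wherever $u>0$. At such labels, both $\{u+\theta\Phi\}$ and $\{\theta\Phi\}$ are uniform when $\theta$ is uniform on $(0,1)$. At all other labels they coincide. Since $G_0=0$, it follows that

$$G_u=\int_0^1\big[(G_u-G_{u+\theta\Phi})+(G_{\theta\Phi}-G_0)\big]\,d\theta.$$

Add the functions $\chi_a$ one at a time. Each of the two differences becomes a sum over $a$ of terms $G_v-G_{v'}$, where $v,v'$ are nonnegative, $(C/\ell)$-Lipschitz, and differ by $\pm\theta\chi_a$.

For such a term, let $k$ be the integer part of the minimum of $\min\{v,v'\}$ over $\operatorname{supp}\chi_a$. Replace $v$ and $v'$ by $\zeta_a(v-k)_+$ and $\zeta_a(v'-k)_+$, which are local at $a$. This does not change $G_v-G_{v'}$: the fractional parts are preserved on $\operatorname{supp}\chi_a$, and the two profiles agree elsewhere. We have shown that

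$$G_u=\int G_v\,d\beta(a,v), \tag{21}$$

where $\beta$ is a signed measure on pairs with $v$ local at $a$, and $|\beta|$ gives mass at most $4$ to each $a$.

*The priors.* For $1\le j\le m$, put $\sigma_j=(-1)^{j-1}\binom mj/j$. The $m$-th finite difference of a polynomial of degree less than $m$ vanishes, so

$$\sum_j\sigma_jj=1,\qquad\sum_j\sigma_jj^k=0\quad(2\le k\le m). \tag{22}$$

Define a signed measure on local shuttles $(jM,v)$ by

$$d\Theta(j,a,v)=\kappa\,\sigma_j\,e^{2NjM|G_v|}\,d\beta(a,v),$$

where $|G_v|\le(4\ell)^d$ is the total mass of $G_v$. The exponent is at most $C\kappa$, so $|\Theta|$ gives mass at most $C\kappa$ to each $a$.

Under $\Pi_0$, draw shuttles from a Poisson process whose intensity is the positive part $\Theta^+$. Under $\Pi_1$, use the negative part $\Theta^-$, and add the deterministic shuttle $(\kappa M,u)$.

*The transit data.* Group the points of each random shuttle into a cluster. By the Poisson marking theorem, the clusters of sizes $k=1,2,\dots$ form independent Poisson processes, with intensities

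$$\frac1{k!}\int e^{-2NjM|G_v|}\,(2NjMG_v)^{\otimes k}\,d\Theta^\pm.$$

The difference between the two intensities is

$$\frac{\kappa(2NM)^k}{k!}\Big(\sum_j\sigma_jj^k\Big)\int G_v^{\otimes k}\,d\beta.$$

By (22), this is zero for $2\le k\le m$. For $k=1$, it equals $2N\kappa MG_u$ by (21). That is exactly the intensity of the points of the deterministic shuttle, which we count as clusters of size one.

The clusters of size at most $m$ therefore have the same joint law under both priors. The expected number of larger clusters is at most $CJ^d\kappa^{m+2}$, which tends to zero by (18). Hence the total variation distance between the laws of the transit data tends to zero.

*Admissibility.* Condition each prior on the event that each of the $J^d$ grid cells of $B$ meets the cubes $Q_a$ of at most $m-3$ random shuttles. For one cell, this count is Poisson with mean at most $C\kappa$. The event thus fails with probability at most $CJ^d\kappa^{m-2}\to0$, and condition 3 holds for large $N$.

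On this event, (19) has at most $m$ atoms. At any label, the random shuttles displace mass at most $CM$, which is $o(\epsilon)$ by (18). The deterministic shuttle displaces at most $\kappa MJ/2=\epsilon/2$. This proves condition 1, and shows that (20) applies.

At most $2m$ terms of (20) are nonzero, and each is at most $CM\|x-x'\|^2/\ell^2$. So (1) holds with $L=1$ when $c_1$ is small enough.

Finally, on $B'$ we have $\mu_x^1\{1\}\ge\frac12+\kappa M(J/4-3)$ and $\mu_x^0\{0\}\ge\frac12-CM$. This gives condition 2 for large $N$, and Lemma 4 proves (c). ∎
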